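# Agent Incentives in Causal Games: Complete Graphical Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

When several agents share an environment, changing one mechanism, objective or observation can alter the behaviour of agents that are not downstream of it. We determine what the causal graph implies about such changes, for any number of agents and decisions, with or without recall. We compute in polynomial time which observations must be used and which decisions must react. Every game has equilibria that respect these two restrictions. Conversely, when actions may be costly and noisily executed, every before-and-after pair of behaviours that respects them is forced, to arbitrary accuracy, in all equilibria of some game. Sound and complete criteria for value of information, response incentives and value of control follow. For simultaneous games, we also characterise when information can hurt its recipient.

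## 1 Introduction

Everitt et al. (2021) showed how to read the incentives of a single decision off a causal graph. Deployed AI systems face users, monitors and competitors who adapt to them. Which of these adaptations can the graph rule out?

**Example 1 (Strategic applicant).** A student observes their *talent* and chooses how much to *study*. Both affect a test *score*, from which a university's model makes a *prediction*. The model's utility, *accuracy*, compares the prediction with a *grade* that depends on talent alone. The student's utility, *offer*, depends on the prediction. A parent cares only about the student's *sleep*, which depends on study. Could the parent gain from changing how grades are awarded?

**Example 2 (Monitoring).** A coding agent sees a *task* and picks a *plan*, which produces *code* and a *log*. Its *reward* depends on the task and the code. A monitor gives a *verdict*, and its utility depends on the verdict and the code. If the monitor is shown the log, will the code change?

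**Contributions.** Hammond et al. (2023) name the extension of incentive analysis to several agents and decisions as an important next step. We obtain the following results.

- *Equilibrium response* (Theorem 1). For any change of mechanisms, objectives and added observations, we characterise the behaviours that can be forced in all equilibria.
- *Value of information* (Theorems 4 and 5). We give a complete criterion for positive value in all diagrams, and for negative value in simultaneous ones.
- *Response incentives* (Theorem 6). We characterise when every equilibrium can be forced to respond to a variable.
- *Value of control* (Theorem 7). We give a complete criterion. A variable can be worth controlling without having any causal path to the agent's utility.

**Applicability.** The criteria are the same for every solution concept between perfect and correlated equilibrium. This includes Nash equilibrium under perfect recall. Soundness covers ordinary causal games. Completeness uses hidden actions in the sense of Holmström (1979): an action may have a cost, and others see only its noisy outcome.

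## 2 Setup

### 2.1 Causal Games

**Definition 1 (Game diagram; Koller and Milch 2003).** A *game diagram* $G$ is a finite directed acyclic graph with structure, decision and utility nodes. Each decision and utility node is owned by an agent, and utility nodes are sinks. The parents of a decision are its *observations*, and the edges into it are *information links*.

Every node counts as its own ancestor and descendant.

**Definition 2 (Game).** A *game* on $G$ gives each node a finite domain, real for utility nodes. Each non-decision node $V$ has a mechanism $P_V(v\mid \mathrm{pa}_V)$. Each decision $D$ has a finite set of actions, a cost $c_D(a)$, and an execution kernel $P_D(d\mid a)$. An agent's *payoff* is the sum of its utility nodes minus the costs of its actions.

A *rule* $\pi_D(a\mid z)$ chooses an action given the observations. Composing it with the execution kernel gives the mechanism of $D$. Ordinary causal games have zero costs and $d=a$. Conversely, our games are ordinary causal games in which each decision has two private children, an outcome and a cost.

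### 2.2 Equilibria

A profile of rules is an *$\eta$-equilibrium* if every action always has probability at least $\eta$, and no agent gains by changing one rule subject to that constraint. We call a limit of $\eta$-equilibria as $\eta\to0$ *perfect*. Such limits are perfect in the sense of Selten (1975), with each decision treated as a player.

A *correlated equilibrium* (Aumann 1974) is a random profile of deterministic rules, drawn independently of nature, with the following property. No decision can raise its owner's expected payoff by replacing its assigned rule with a function of that rule. If no single rule of a profile can be improved, then sampling its rules independently gives a correlated equilibrium.

Throughout, *equilibrium* means any fixed solution concept that includes the perfect equilibria and is included in the correlated ones.

An agent has *perfect recall* if its later decisions observe its earlier decision nodes and their observations. In a perfect equilibrium, such an agent cannot gain by changing several rules at once. Under the $\eta$-constraint, its earlier rules affect neither the possible observations nor the ranking of actions at a later decision. So the rules of a deviation can be reset one at a time, last first, without loss. Nash equilibrium is therefore an admissible concept when all agents have perfect recall.

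### 2.3 Changes

**Definition 3 (Change).** A *change* $(G_0,G_1,S)$ consists of two game diagrams and a set $S$ of non-decision nodes, where $G_1$ is $G_0$ with zero or more information links added. Games $M_0,M_1$ on these diagrams *implement* the change if they differ only in those links and in the mechanisms of $S$.

We call $b\in\{0,1\}$ the *regime*. The agents know which game they are playing. Putting a utility node in $S$ models a change of objective.

## 3 Equilibrium Response

We first identify the mechanisms that matter to one decision. The next definition is a form of Shachter's (1998) requisite nodes.

**Definition 4 (Scope).** Let $H$ be $G$ with some information links deleted. Let $D$ be a decision, and let $Z$ be its observations in $G$. A directed path in $H$ is *clear* if it avoids $D$ and at most its last node lies in $Z$. The *scope* of $D$ in $H$ is the smallest set $K$ such that:

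- **(K1)** $K$ contains the utility nodes of $D$'s owner that descend from $D$ in $H$.
- **(K2)** If $V\in K$, then $K$ contains the $H$-parents of $V$ outside $Z\cup\{D\}$.
- **(K3)** If a clear path leads from $V\in K\setminus Z$ to $O\in Z$, then $O\in K$.

An observation is *requisite* if it lies in $K$ or is an $H$-parent of a node of $K$.

By (K2), a clear path that ends in $K$ lies entirely in $K$.

**Definition 5 (Reduction; cf. Milch and Koller 2008).** Let $H^0$ be $G$ without information links. Let $H^{t+1}$ have the link $W\to D$ exactly when $W$ is requisite for $D$ in $H^t$. Scopes grow with $H$, so this sequence increases. Its limit is the *reduction* of $G$.

With one decision, this is the minimal reduction used by Everitt et al. (2021).

**Definition 6 (Reach).** Given a change, let $H_0,H_1$ be the reductions of $G_0,G_1$. The *reach* $T$ is the smallest set that contains

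- the nodes of $S$,
- every decision that has a link in $H_1$ which is absent from $G_0$, and
- every decision whose scope in $H_0$ or $H_1$ meets $T$.

A node is *affected* if it descends from $T$ in $H_0$.

All these objects can be computed by polynomially many graph searches. By Lemma 9 in the Appendix, a decision outside $T$ has the same scope and the same requisite observations in both regimes. In particular, $T$ has the same descendants in $H_0$ and $H_1$.

Call two Bayesian networks $N_0,N_1$ with common finite domains a *permitted pair* if $N_b$ has graph $H_b$ and their mechanisms agree outside $T$. A *label* of a node is a fixed function of its value.

**Theorem 1 (Equilibrium response criterion).** *Fix a change.*

*Soundness. Any games $M_0,M_1$ that implement it have perfect equilibria $\pi_0,\pi_1$ such that $\pi_b$ uses only the links of $H_b$, and $\pi_0,\pi_1$ agree outside $T$. They therefore induce a permitted pair.*

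*Completeness. Let $N_0,N_1$ be a permitted pair and let $\epsilon>0$. There are games $M_0,M_1$ that implement the change, and labels for their non-utility nodes, with the following property. In every correlated equilibrium of $M_b$, the joint law of the labels is within $\epsilon$ in total variation of the law of those nodes in $N_b$. Moreover:*

1. *The label of each structure node is generated from its parents' labels by its mechanism in $N_b$.*
2. *If agent $i$ has no decision in $T$, its payoff difference between any equilibria of $M_1$ and $M_0$ is within $\epsilon$ of its expected utility difference between $N_1$ and $N_0$.*
3. *If agent $i$ has a decision in $T$, then for some $b$, every equilibrium of $M_b$ pays $i$ more than every equilibrium of $M_{1-b}$. If $S=\emptyset$ and all added links enter decisions of $i$, then $b=1$.*

*Proof.* Completeness is proved in Appendix B. For soundness, fix a small $\eta>0$, a regime with reduction $H$, and a decision $D$ with observations $Z$ and scope $K$. Suppose all other decisions use only links of $H$. Let $A$ consist of the $H$-ancestors of $Z$ and of the utility nodes in $K$, with $D$ removed.

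No node $V\in A\setminus K$ has a parent in $(K\setminus Z)\cup\{D\}$. To see this, note that $V$ has a clear path to an observation or to a utility node in $K$. If $V$ had a parent in $K\setminus Z$, the path would end in $K$, by (K1) or (K3). If $V$ were a child of $D$, the path would have to end at a utility node. In both cases $V\in K$.

The payoff terms that depend on $\pi_D$ are the utility nodes in $K$, the cost of $D$, and the costs of the owner's other decisions downstream of $D$ in $H$. Each such decision has a link in $H$. It is therefore an ancestor of one of the owner's utility nodes, and so lies in $K$. Summing separately over the unobserved nodes of $K$ and of $A\setminus K$, the owner's expected payoff becomes

$$\text{const}+\sum_z w(z)\sum_a \pi_D(a\mid z)\,Q_D(a,z),\qquad w(z)\ge0 .$$

Here $w$ collects the mechanisms of $A\setminus K$. The function $Q_D$ is the unnormalised sum of the payoff terms just listed, weighted by $P_D$ and the mechanisms of $K$. It depends on $z$ only through the requisite observations. It is continuous in the rules of the decisions in $K$, and involves no other rules.

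Consider the $\eta$-constrained rules that use only requisite observations and maximise $\sum_a\pi_D(a\mid z)Q_D(a,z)$ at each $z$. They are best responses among all $\eta$-constrained rules. They form a nonempty convex set, with closed graph as the other rules vary.

For $D\notin T$, the function $Q_D$ is the same in both regimes and involves only rules outside $T$. Apply Kakutani's fixed point theorem to the decisions outside $T$. Holding their rules fixed, apply it to the decisions in $T$, once in each regime. This gives two $\eta$-equilibria of the required form. Let $\eta\to0$ along a convergent subsequence. ∎

The completeness proof starts by wiring the desired behaviour directly into the execution kernels. It then removes the wires one at a time. Each wire is replaced by a report, which a rare audit keeps honest. The audit uses only wires that entered the reduction earlier, so the process ends in a genuine game.

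**Corollary 2 (Transfer).** *Let $\mathcal P$ be an open set of pairs of distributions over fixed finite label sets. Some labelled games implementing the change have all their equilibrium pairs in $\mathcal P$ if and only if some labelled permitted pair lies in $\mathcal P$.*

*Proof.* Use soundness for one direction. For the other, use completeness with small $\epsilon$ and compose the labels. ∎

Violations of demographic parity, increases in a disparity and increases in the probability of harm are all open properties. Whether a diagram can incentivise one of them is thus a question about Bayesian networks, with no agents in it.

**Corollary 3 (Spillover criterion).** *Any games implementing a change have equilibria in which the unaffected nodes have the same joint law. In some games, every affected non-utility node changes its law, whichever equilibria are played.*

*Proof.* The unaffected nodes form an ancestral set, with the same mechanisms under $\pi_0$ and $\pi_1$. For the converse, use the *flag pair*: in $N_b$, the nodes of $T$ equal $b$, and each other node is the maximum of $0$ and its parents. Every affected node then equals $b$, and the rest equal $0$. Take $\epsilon<1/2$. ∎

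In Example 2, the added link is requisite, so *verdict* lies in $T$. The scope of *plan* is {*reward*, *code*}. Hence $T$ = {*verdict*}, and the code is unaffected. Now suppose the verdict also feeds into the reward. Then *verdict* enters the scope of *plan*, and *plan* joins $T$. By Theorem 1, the graph then places no restriction on how the labelled behaviour of the coder changes.

## 4 Value of Information

Everitt et al. (2021) speak of an incentive when all optimal policies show some behaviour. Accordingly, we quantify over all equilibria.

**Definition 7 (Value of information).** Let $G_1$ be $G_0$ with a set $L$ of links added into decisions of agent $i$, and let $S=\emptyset$. In a game, $L$ has *positive value* if every equilibrium with $L$ pays $i$ more than every equilibrium without it. It has *negative value* if every equilibrium with $L$ pays less. A diagram *admits* a property if some game on it has that property.

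**Theorem 4 (Value of information criterion).** *$G_0$ admits positive value for $L$ if and only if $H_1$ contains a link of $L$.*

*Proof.* If $H_1$ contains no such link, then $T=\emptyset$, so one profile is an equilibrium of both games. Otherwise $i$ has a decision in $T$, and item 3 of Theorem 1 applies. ∎

Information can also hurt, because others react to the recipient having it. Call a diagram *simultaneous* if no directed path joins decisions of different agents. Bayesian games have this form.

**Theorem 5 (Harmful information criterion).** *Let $i$ have perfect recall in $G_1$. If $G_0$ admits negative value for $L$, then $T$ contains a decision of another agent that is an $H_0$-ancestor of a utility node of $i$. If $G_1$ is simultaneous, the converse holds.*

*Proof.* Suppose there is no such decision, and take $\pi_0,\pi_1$ from Theorem 1. In $M_1$, let $i$ deviate from $\pi_1$ to its rules in $\pi_0$. All $H_0$-ancestors of its utility nodes then have their regime-0 mechanisms. Each decision of $i$ is such an ancestor or uses no links. So $i$ recovers its regime-0 payoff, costs included. By perfect recall, $\pi_1$ pays at least as much.

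For the converse, take such a path, ending in an edge $Y\to U$, and start it at its last node in $T$. By simultaneity, that node is another agent's decision, and no decision on the path descends from a decision of $i$. Let the first node equal $b$ in $N_b$, and copy it along the path. Let all other nodes be constant. Apply Theorem 1 with $\epsilon=1/4$, and then subtract $\lambda$ times the label of $Y$ from $U$.

By item 1, this label copies the label of the last decision on the path. Agent $i$ cannot influence it, so the correlated equilibria are unchanged. The expected deduction is at least $3\lambda/4$ in regime 1 and at most $\lambda/4$ in regime 0. For large $\lambda$, the value is negative. ∎

For example, suppose two firms set prices, and each profit depends on demand and on both prices. Showing demand to the first firm can hurt it. This becomes impossible if the first price does not affect the second profit, because the second price then leaves the reach.

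## 5 Response Incentives

Write the mechanisms, execution kernels and rules as functions of exogenous noise $\varepsilon$. Following Everitt et al. (2021), a decision $D$ *responds* to a structure node $X$ if $D_x(\varepsilon)\ne D(\varepsilon)$ for some intervention $x$ and some $\varepsilon$. It has a *response incentive* on $X$ if it responds in every equilibrium, however the rules are represented.

**Theorem 6 (Response incentive criterion).** *A game diagram admits a response incentive for $D$ on $X$ if and only if its reduction has a directed path from $X$ to $D$.*

*Proof.* Use the trivial change. Without such a path, the equilibrium of Theorem 1 does not respond to $X$.

Given a path, let $X$ be a fresh fair bit that is copied along it. Apply Theorem 1 with $\epsilon=1/4$. By item 1, we may generate the label of $X$ from its own noise $\varepsilon_X$ alone. If $D$ did not respond, it would equal $D_x$, which is independent of $\varepsilon_X$. The two labels would then agree with probability $1/2$. But they agree with probability at least $3/4$. ∎

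In Example 1, the link *score* → *prediction* enters the reduction first. It gives *study* a path to *offer*, and then *talent* → *study* enters. So the diagram admits a response incentive for *study* on *talent*.

## 6 Value of Control

**Definition 8 (Value of control).** A non-decision node $X$ has *positive value of control* for agent $i$ if, for some new mechanism at $X$, every equilibrium of the new game pays $i$ more than every equilibrium of the original game.

**Theorem 7 (Value of control criterion).** *$G$ admits positive value of control of $X$ for $i$ if and only if the change $(G,G,\{X\})$ affects a utility node of $i$.*

*Proof.* An affected decision lies in $T$ or has a link in the reduction. Either way its scope is nonempty, so its owner has an affected utility node. Hence, if no utility node of $i$ is affected, neither is any decision of $i$. The equilibria of Theorem 1 then pay $i$ equally.

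Conversely, apply Theorem 1 to the flag pair. If $i$ has no decision in $T$, item 2 gives a gain of at least $1-\epsilon$. Otherwise use item 3, exchanging the two games if necessary. ∎

In Example 1, *grade* lies in the scope of *prediction*, and *prediction* lies in the scope of *study*. So *sleep* is affected. The parent can gain from controlling grades, although there is no causal path from *grade* to *sleep*. If the model no longer sees the score, the scope of *study* becomes empty and this incentive disappears.

## 7 Related Work

**Incentive criteria.** Everitt et al. (2021) treat one decision. Van Merwijk, Carey and Everitt (2022) give a complete value of information criterion for chance observations of one agent with sufficient recall. Our circuits adapt the parity constructions of Everitt et al. (2021) and Lee and Bareinboim (2020). The device of revealing only the key indexed by the true observation comes from van Merwijk et al. In a game, one must also prevent other agents from leaking keys, issuing threats or coordinating on the added variables. Lemma 10 does this.

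Carey, Lee and Evans (2024) study globally optimal policies without sufficient recall. That solution concept excludes some perfect equilibria, so our results do not settle their problem.

**Causal games.** Koller and Milch (2003) characterise when one rule can matter to the best choice of another, with the remaining rules chosen freely. Hammond et al. (2023) extend this relevance relation to all mechanisms. Those results concern single relevance edges. Theorem 1 shows that whole chains of such edges in the reduction can be active in every equilibrium.

The reduction, and the preservation of equilibria under it, go back to Milch and Koller (2008). Our soundness argument combines their idea with the decomposition along relevance of Koller and Milch (2003). The main contribution here is completeness.

**Information and mechanism design.** The harm that information can do in games is classical (Hirshleifer 1971; Bassan et al. 2003). Bertschinger et al. (2014) study it in influence diagrams through infinitesimal changes to a given numerical model. Our audits resemble the side bets of Crémer and McLean (1988), except that every signal and payment must travel along a prescribed graph, often through other strategic agents.

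## 8 Discussion and Conclusion

For games with hidden actions, two graphical objects describe what can be forced in all equilibria. The reduction determines which observations are used, and the reach determines who reacts to a change. Theorem 1 shows that the graph imposes no further restriction on labelled behaviour.

The results have four limits.

- Completeness fails as stated if execution is known to be perfect. For one agent with $D\to D'\to U$ and $D\to U$, the information link is in the reduction, but it has value only if $D$ is noisy (cf. van Merwijk et al. 2022).
- Soundness provides well-behaved equilibria, but does not exclude others. The games that witness completeness have very large domains.
- Theorem 5 is proved complete only for simultaneous diagrams.
- We have not proved a criterion for instrumental control incentives, whose nested counterfactuals are not covered by Theorem 1.

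## References

- Aumann, R. 1974. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1.
- Bassan, B.; Gossner, O.; Scarsini, M.; Zamir, S. 2003. Positive value of information in games. *International Journal of Game Theory* 32.
- Bertschinger, N.; Wolpert, D.; Olbrich, E.; Jost, J. 2014. Value of information in noncooperative games. arXiv:1401.0001.
- Carey, R.; Lee, S.; Evans, R. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.
- Crémer, J.; McLean, R. 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56.
- Everitt, T.; Carey, R.; Langlois, E.; Ortega, P.; Legg, S. 2021. Agent incentives: A causal perspective. *AAAI*. arXiv:2102.01685.
- Hammond, L.; Fox, J.; Everitt, T.; Carey, R.; Abate, A.; Wooldridge, M. 2023. Reasoning about causality in games. *Artificial Intelligence* 320. arXiv:2301.02324.
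- Hirshleifer, J. 1971. The private and social value of information and the reward to inventive activity. *American Economic Review* 61.
- Holmström, B. 1979. Moral hazard and observability. *Bell Journal of Economics* 10.
- Koller, D.; Milch, B. 2003. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior* 45.
- Lee, S.; Bareinboim, E. 2020. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*.
- Milch, B.; Koller, D. 2008. Ignorable information in multi-agent scenarios. MIT CSAIL technical report.
- Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4.
- Shachter, R. 1998. Bayes-Ball: The rational pastime. *UAI*.
- van Merwijk, C.; Carey, R.; Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. *AAAI*. arXiv:2202.11629.

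## A Proof Preliminaries

### A.1 Circuits

Fix $H,D,Z,K$ as in Definition 4, and a modulus $q$. We place finitely many *registers*, with values in $\mathbb Z_q$, at nodes other than $D$. A node may hold several registers.

A *source* register is uniform and independent of the other sources. Every other register $r$ equals an *error* $e_r$ plus a possibly empty sum of inputs. Its inputs are registers at $H$-parents of its node, or sources at its own node. One non-source register, the *key* $s$, is at a utility node in $K$. Let $o=(o_1,\dots,o_m)$ list all registers at nodes of $Z$.

This system is a *circuit* if:

- **(C1)** For any fixed errors, $o$ is uniform on $\mathbb Z_q^m$.
- **(C2)** $s=p(o)+\sum_r\pm e_r$, where $p(o)=\sum_j\pm o_j$ and $r$ ranges over all non-source registers.

If all errors vanish, then $s=p(o)$. If the errors are independent and one is uniform, then $s$ is uniform and independent of $o$.

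**Lemma 8.** *For each $V\in K$ there is a circuit within $K$ that has a non-source register at $V$. For each requisite observation $W$ there is a circuit with a register at $W$. Their shapes do not depend on $q$.*

*Proof.* Induct along the derivation of $V\in K$. For (K1), take the single register $s=e_s$ at $V$. Now suppose a circuit has a non-source register $r$ at $V$.

For a (K2) step, put a register $r'=e_{r'}$ at the unobserved parent, and add it to the inputs of $r$. This replaces $e_r$ by $e_r+e_{r'}$, so (C1) and (C2) persist.

For a (K3) step, put a new source $u$ at $V$, and add it to the inputs of $r$. Also pass $u$ along the clear path, through new registers, ending in $o_{m+1}$. The old circuit sees $e_r+u$ in place of $e_r$, so $(o_1,\dots,o_m)$ is uniform for each fixed $u$. The register $o_{m+1}$ is $u$ plus the new errors. This gives (C1), and substituting for $u$ gives (C2).

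Finally, suppose $W\in Z\setminus K$ is a parent of $V\in K$. Put a source $o_{m+1}$ at $W$, and add it to the inputs of $r$. The same calculation applies. ∎

### A.2 Comparing the Regimes

For a decision $D$, let $Z_b$ be its observations in $G_b$. Let $K_b^t$ and $R_b^t$ be its scope and requisite observations in $H_b^t$. Set $T^0=S$ and

$$T^{t+1}=S\cup\bigl\{D:\ (K_0^t\cup K_1^t)\cap T^t\neq\emptyset\ \text{ or }\ R_1^t\not\subseteq Z_0\bigr\}.$$

These sets increase to the reach $T$.

A circuit for $D$ in $H_b^t$ is *void in regime $1-b$* if its key is uniform and independent of the registers at $Z_{1-b}$, whenever the errors are independent, each is zero or uniform, and those at nodes of $T^t$ are uniform.

**Lemma 9.** *For every $t$:*

1. *Nodes outside $T^t$ have the same parents in $H_0^t$ and $H_1^t$.*
2. *If $D\notin T^{t+1}$, then $K_0^t=K_1^t$ and $R_0^t=R_1^t$.*
3. *If $D\in T^{t+1}$, then for some $b$, $D$ has a circuit in $H_b^t$ that is void in regime $1-b$. If $T^t=\emptyset$, we may take $b=1$.*

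*Proof.* Statement 1 is trivial for $t=0$, and statement 2 at $t$ implies statement 1 at $t+1$. So assume statement 1 at $t$, and drop the superscript $t$ from $H$, $K$ and $R$.

*Case 1: $K_1$ meets $T^t$.* Take a regime-1 circuit with a non-source register in $T^t$. The uniform error there makes the key uniform and independent of the registers at $Z_1\supseteq Z_0$.

*Case 2: some $W\in R_1$ lies outside $Z_0$.* Take a regime-1 circuit with a register at $W$. By (C1) and (C2), the key is uniform and independent of the remaining observed registers.

In both cases $D\in T^{t+1}$, and the circuit is void in regime 0.

*Case 3: neither holds.* The nodes of $K_1$ have the same parents in both regimes. A node of $K_1$, or a parent of one, lies in $Z_1$ exactly when it lies in $Z_0$. Hence every step in the derivation of $K_1$ is valid in regime 0, and $K_1\subseteq K_0$. For the same reason, $K_1$ is closed under (K2) in regime 0.

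If $K_1$ also satisfies (K1) and (K3) in regime 0, then $K_0=K_1$, $R_0=R_1$ and $D\notin T^{t+1}$. Otherwise, we show that $K_0$ meets $T^t$, and we find a regime-0 circuit that is void in regime 1.

Suppose (K1) fails. Then some $H_0$-path from $D$ to a utility node of its owner is absent from $H_1$. It therefore contains a node $E\ne D$ of $T^t$, and $E\in K_0$. Place one register at each node from $E$ to the utility, each feeding the next. These nodes descend from $D$, so they are unobserved in both regimes. A uniform error at $E$ makes the key uniform.

Suppose (K3) fails, through a clear $H_0$-path from $V\in K_1\setminus Z_0$ to $O\in Z_0\setminus K_1$. Let $O'$ be the first node of this path in $Z_1$. If no node up to and including $O'$ were in $T^t$, that segment would be clear in regime 1. This would give $O'\in K_1\cap Z_1\subseteq Z_0$, so $O'=O$, a contradiction. Hence the path has a node $E\in T^t\cap K_0$ with no node of $Z_1$ before it.

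Take the circuit for $V$ within $K_1$, which is valid in both regimes. Extend it by a (K3) step along this path, with new source $u$. The key equals $\pm u$ plus a signed sum of the old observed registers and old errors. These are jointly independent of $u$, by (C1). The only other registers visible in regime 1 are new ones at or after $E$, and the uniform error at $E$ masks $u$ in them. So the circuit is void in regime 1. ∎

## B Proof of Completeness

### B.1 Wires and Audits

A *wired game* is a game in which each execution kernel may also read certain observations of its decision. The corresponding links are its *wires*. We require all execution probabilities to be positive. Rules may still use all observations. A wired game without wires is a game in the sense of Definition 2.

Let $M$ be a wired game. Fix a decision $D$, a circuit for $D$ with key at $U$, and a directed path from $D$ to $U$. Assume that every information link used by the circuit or the path is a wire.

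Let $\rho\in(0,1]$ be a lower bound on every product of execution probabilities of distinct decisions. Let $\Lambda$ bound the difference between any two possible payoffs of any agent. Fix a constant $k>2\Lambda/\rho$. We will let $\mu\to0$, with modulus $q=\lceil\mu^{-2}\rceil$.

An *audit* extends $M$ by adding coordinates to its nodes. Each node keeps its *old value*, generated as in $M$ except where stated below. New coordinates at a decision are generated by its execution kernel. Only $D$ receives new actions. There are two kinds of audit.

**Link audit of a wire $W\to D$.** We require a non-source register, the *switch*, at $W$ or at a child of $W$ that can read it. Let $\Omega$ be the old domain of $W$. Install one copy of the circuit for each $x\in\Omega$, with key $s_x$ and observed registers $o_x$. The copies have independent sources.

Each non-source register has one coin, shared by all copies. The switch's coin shows heads with probability $\mu$, and the others are fair. On tails, the register's errors are independent and uniform in all copies. On heads they are zero, with one exception: at the switch, only the copy indexed by the old value of $W$ gets error zero, and the others get uniform errors.

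Besides its old action, $D$ now chooses a *claim* $(x,y)\in\Omega\times\mathbb Z_q$. Its old execution kernel uses $x$ in place of $W$. This removes the wire.

**Regime audit.** Here $\Omega$ is a single point, there is no switch, and all circuit coins are fair. Besides its old action, $D$ either makes a claim, at extra cost $\rho k/2$, or abstains. This choice selects which of two given execution kernels generates its old value.

**Payment.** In both audits, each node of the path before $U$ carries a *message* in $\Omega\times\mathbb Z_q$. The message at $D$ equals its claim, if there is one and a coin of bias $\mu$ shows heads. Each later message copies the previous one if a fair coin shows heads. In all other cases a message is fresh and uniform.

Let $\tau$ be the probability that all circuit coins show heads, and $\alpha$ the probability that all message coins do. On receiving $(x,y)$, the node $U$ adds the bonus

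$$\frac{k}{\alpha\tau}\Bigl(\mathbf 1[y=s_x]-\frac1q\Bigr)$$

to its old value. Registers at $U$ are internal to its mechanism. A uniform message earns zero in expectation.

**Muting.** An audit is *muted* at a set of nodes if all coins at those nodes are fixed to tails. The bonus formula keeps its original coefficient. The new coordinates at muted nodes are uniform, so they need no wires. In a muted link audit, $D$ also keeps its old execution kernel, ignores its claim, and always sends a uniform message. An audit that is not muted is *live*.

Every audit preserves positivity of the execution probabilities.

**Lemma 10 (Audit).** *Let $M^\mu$ be one of the following extensions of $M$, with the stated constant $\kappa$.*

| Case | Extension | $\kappa$ |
|---|---|---|
| (a) | Live link audit | $k$ |
| (b) | Muted link audit | $0$ |
| (c) | Live regime audit, where claiming selects the kernel of $M$ | $k(1-\rho/2)$ |
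| (d) | Muted regime audit, where abstaining selects the kernel of $M$, and the key is uniform and independent of the registers that $D$ observes | $0$ |

*For each $\delta>0$ and all small enough $\mu$, every correlated equilibrium of $M^\mu$ is $\delta$-close to a correlated equilibrium of $M$. That is, the laws of the old non-utility values are within $\delta$. So are the payoffs, after adding $\kappa$ to the payoff of $D$'s owner in $M$.*

*Proof.* All $o(1)$ terms are as $\mu\to0$, uniformly over rules and observations. Since $\tau$ is at least a constant times $\mu$, we have $1/(\tau q)\to0$. In case (b), claims have no effect and the expected bonus is zero, so only Step 4 is needed.

*Step 1: other decisions can leak only a bounded amount.* Let $\xi$ collect the sources, coins and uniform draws of the circuits. Fix deterministic rules for the other decisions. Write an observation of $D$ as $z=(z^\circ,g)$, with old values $z^\circ$ and registers $g$. It contains no messages, since these lie at descendants of $D$.

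The registers are functions of $\xi$ and, in a link audit, of the old value $w$ of $W$. That value is part of $z^\circ$. Therefore

$$\Pr(\xi,z)=\Pr(\xi)\,\mathbf 1[\xi\text{ and }w\text{ produce }g]\,\Pr(z^\circ\mid\xi).$$

The last factor is a sum, over the old values of the unobserved proper ancestors of $D$, of products of old structure mechanisms and old execution probabilities. The rules and $\xi$ enter only through the execution probabilities, whose product lies in $[\rho,1]$. Hence

$$\rho\,\ell(z^\circ)\le\Pr(z^\circ\mid\xi)\le \ell(z^\circ),$$

where $\ell$ depends on neither $\xi$ nor the rules.

This has two consequences. First, the set of possible observations does not depend on the rules. Second, let $\Pr_*$ be the law of the circuits when $w$ is held fixed. For every event $E$ concerning the circuits,

$$\rho\,{\Pr}_*(E\mid g)\ \le\ \Pr(E\mid z)\ \le\ \rho^{-1}\,{\Pr}_*(E\mid g).\tag{1}$$

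*Step 2: $D$ is honest.* The *honest* choice is to claim $(w,p(o_w))$ in case (a), to claim $p(o)$ in case (c), and to abstain in case (d). A claim $(x,y)$ is *correct* if $y=s_x$.

Consider cases (a) and (c). By (C1), the coins are independent of $g$ under $\Pr_*$. The honest claim is correct whenever all circuit coins show heads, which has conditional probability $\tau$. By (C1) and (C2), every other claim is correct with conditional probability at most $1/q$. In case (d), every claim is correct with conditional probability $1/q$, by hypothesis.

Given $z$, the expected bonus of a claim is

$$\frac k\tau\Bigl(\Pr(\text{correct}\mid z)-\frac1q\Bigr),$$

or zero if a message is muted. By (1), an honest claim earns at least $\rho k-o(1)$, and any other claim earns $o(1)$. Abstaining earns zero.

Allowing for the fee in cases (c) and (d), honesty beats every alternative by at least $\rho k/2-o(1)$. For small $\mu$ this exceeds $\Lambda$, the largest possible loss in old payoff. The comparison holds for all rules of the other decisions. So in any correlated equilibrium, $D$'s assigned rule is almost surely honest at every possible observation. By Step 1, it remains honest when another decision deviates.

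*Step 3: the bonus cannot be manipulated.* Suppose $D$ is honest, and let all other choices be arbitrary. In cases (a) and (c), the claim is correct if all circuit coins show heads.

Otherwise it can be correct only if, for some $x\in\Omega$, the equation $s_x=p(o_x)$ holds with $w$ set to $x$. This is an event about $\xi$ alone. Given that some coin shows tails, it has probability at most $|\Omega|/q$. So

$$\tau\le\Pr(\text{correct})\le\tau+|\Omega|/q .$$

The expected bonus minus the fee is therefore $\kappa+o(1)$. In case (d) it is zero.

*Step 4: projection.* Let $B$ be the event that the coins of bias $\mu$ show tails. There are at most two such coins, so $\Pr(B)\ge1-2\mu$. Let $\gamma$ be the values that all new coordinates would take with those coins forced to tails. Then $\gamma$ is a function of the new noise alone.

Let $r'$ be a correlated equilibrium of $M^\mu$. Define a random deterministic profile $r$ of $M$ by

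$$r_E(z^\circ)=\text{the old action chosen by } r'_E(z^\circ,\gamma_E),$$

where $\gamma_E$ is the part of $\gamma$ that decision $E$ observes. This profile is independent of the old noise. On $B$, honesty ensures that play under $r'$ has the same old values and old actions as play under $r$.

Consider a deviation $r_E\mapsto\theta(r_E)$ in $M$. Decision $E$ can imitate it in $M^\mu$. It substitutes the new coordinates that it observes into $r'_E$, applies $\theta$ to the resulting rule of $M$, and evaluates that at its old observation. If $E=D$, it adds the honest choice, or any claim in case (b).

On $B$, the two deviations again give the same old values and actions. By Step 3, the net bonus is $\kappa+o(1)$ with and without the deviation. The imitation is unprofitable, so $\theta$ gains at most $o(1)$ in $M$.

The distributions over deterministic profiles of $M$ form a compact set, on which the equilibrium inequalities are continuous. Hence the distance from the law of $r$ to the set of correlated equilibria of $M$ tends to zero, uniformly in $r'$. Outcome laws and payoffs are continuous on this set, which proves the lemma. ∎

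### B.2 Removing the Wires

A *level-$t$ pair* consists of wired games $M_b$ on $G_b$ such that:

- the games have the same domains, actions and costs;
- the wires of $M_b$ are the information links of $H_b^t$;
- their mechanisms and execution kernels agree outside $T^t$.

A level-0 pair has no wires and differs only at $S$, so it implements the change.

**The initial pair.** Choose $t$ so large that $H_b^t=H_b$ and $T^t=T$. Give each decision one action, at no cost. Its execution kernel is its mechanism in $N_b$, mixed with a little uniform noise, in the same amount in both regimes. Other nodes take their mechanisms from $N_b$.

Each of these wired games has only one profile. Its outcome law and payoffs are as close to those of $N_b$ as we wish. The values in this initial pair will be the labels.

**From level $t+1$ to level $t$.** Process the decisions one at a time. All circuits and message paths below lie in the graphs $H_b^t$, whose links remain wired throughout this stage.

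*Suppose $D\notin T^{t+1}$.* By Lemma 9, it has the same scope and requisite observations in $H_0^t$ and $H_1^t$, and this scope avoids $T^t$. Take each wire $W\to D$ of $H_b^{t+1}$ that is absent from $H_b^t$.

Since $W$ is requisite, either $W$ or one of its children lies in the scope. Lemma 8 gives a circuit within the scope with a switch at that node. It is a circuit in both regimes. Apply the same live link audit to both games. This removes the wire and adds the same constant to the owner's two payoffs.

*Suppose $D\in T^{t+1}$.* For each $b$, take each wire $W\to D$ of $H_b^{t+1}$ that is absent from $H_b^t$. Choose a circuit and switch in $H_b^t$ as above. Apply its live link audit to $M_b$. Apply the same audit, muted at $T^t$, to $M_{1-b}$.

The muted audit is well defined, because nodes outside $T^t$ have the same parents in $H_0^t$ and $H_1^t$. It introduces new differences between the games only at $T^t$ and at $D$, where they are still allowed.

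*Suppose in addition that $D\notin T^t$.* After its link audits, $D$ has the same wires in both games, but possibly different execution kernels. Lemma 9 gives a regime $b$ and a circuit in $H_b^t$ that is void in regime $1-b$.

Apply a regime audit in which claiming selects the kernel of $M_b$ and abstaining selects that of $M_{1-b}$. Let it be live in $M_b$ and muted at $T^t$ in $M_{1-b}$. These are cases (c) and (d) of Lemma 10. Afterwards, $D$ has the same execution kernel in both games.

At each step, choose $\rho,\Lambda,k$ to suit both current games. Then choose $\mu$ small enough for both. Once all decisions are processed, we have a level-$t$ pair.

**Conclusion.** The number of audits is bounded by the size of the diagrams. We may therefore fix the tolerances $\delta$ in advance so that, together with the initial mixing error, they sum to less than $\epsilon/2$.

Apply Lemma 10 repeatedly, from the last audit to the first. Every correlated equilibrium of the final $M_b$ then has a label law within $\epsilon/2$ of $N_b$. Its payoffs are within $\epsilon/2$ of the expected utilities in $N_b$, plus the accumulated constants $\kappa$.

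Item 1 holds because audits never alter how a structure node generates its old value.

For item 2, an agent with no decision in $T$ is audited only by link audits that are live in both games. Its accumulated constants are equal.

For item 3, let $i$ own a decision in $T$. Each such decision undergoes a regime audit, after all its link audits that are live in only one game. After the last regime audit of a decision of $i$, every step therefore adds equal constants to its two payoffs. That audit adds at least $k/2$ in one regime $b$, and zero in the other. Choose its $k$ so that $k/2$ exceeds $\epsilon$ plus the payoff gap accumulated so far. Then every equilibrium of $M_b$ pays $i$ more than every equilibrium of $M_{1-b}$.

Finally, suppose $S=\emptyset$ and all added links enter decisions of $i$. Let $t$ be least with $T^{t+1}\neq\emptyset$. Then $T^t=\emptyset$, so every member of $T^{t+1}$ has an added link and belongs to $i$. The last regime audit of $i$ occurs at this stage, and Lemma 9 gives $b=1$. This completes the proof of Theorem 1. ∎
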